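\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newcommand{\es}{\mathrm{es}}
\newcommand{\ES}{\mathrm{ES}}

\title{Follow the Signs: Hardness of KV-Cache Eviction from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KV-cache eviction replaces an attention output by a renormalized average over a few
kept keys. Shi and Gu proved that it is \textsf{NP}-complete to decide whether the least
error of such an average is zero, and that this error is hard to estimate, both
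multiplicatively and additively. We derive all three hardness claims from one identity.
Keeping half of $N$ equally weighted keys moves every weight by $\pm1/N$, so on a
suitable instance the least error \emph{equals} the optimum
$\min|{\pm u_1}\pm\dots\pm u_n|$ of ordinary \textsc{Partition}. The proof needs no
intermediate problem, no residual formula and no gap lemma. It also extends the excluded
additive error from $N^{-2}$ to $2^{N^c}$ for every fixed $c$.
\end{abstract}

\section{Introduction}\label{sec:intro}
An attention head outputs a weighted average of the values in its KV cache. When entries
are evicted to save memory, the surviving weights are rescaled to sum to one, so the
kept set alone determines the error. Shi and Gu~\citep{shigu} call these weights
\textit{forced}. Their main theoretical result is that the least error under forced
weights is hard to compute or estimate, already for scalar values and uniform attention.

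Their proof goes from \textsc{Partition} to its equal-cardinality variant and from there
to eviction, checking both directions at each step. It writes the error through a
centered residual, evaluates that residual, and bounds its nonzero values from below,
using four lemmas in all. Shorter arguments exist for exact
hardness~\citep{geh,dropkv}, but they take the hardness of the equal-cardinality variant
as given (App.~\ref{app:related}).

We instead compute the optimum. Subtracting the dense weights from the forced weights
leaves a vector of signs, which is what \textsc{Partition} asks for. This gives an
equality between the two optimal values (\S\ref{sec:operator}), and each hardness claim
can be read from it.

Our contribution is this shorter analysis. The instances are the zero-padded ones
of~\citep{shigu} multiplied by $N$, and viewing a half-size subset as a signing is
standard in discrepancy theory~\citep{matousek,karnin}. The only result that we assume
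is the \textsf{NP}-completeness of ordinary \textsc{Partition}.

\section{Operator and Hardness}\label{sec:operator}
\begin{definition}[Terminology, following~\citep{shigu}]\label{def:instance}
An \textit{instance} consists of positive \textit{masses} $p_1,\dots,p_N$ that sum to
$1$, \textit{points} $v_1,\dots,v_N\in\mathbb Q^d$, and a \textit{budget}
$s\in[N]=\{1,\dots,N\}$. All numbers are rational and written in binary. For a nonempty
\textit{kept set} $A\subseteq[N]$, put $p(A)=\sum_{j\in A}p_j$ and
\[
\mu=\sum_{j=1}^N p_jv_j,\qquad
m_A=\sum_{j\in A}\frac{p_j}{p(A)}\,v_j,\qquad
\es(A)=\Vert m_A-\mu\Vert,\qquad
\ES(s)=\min_{|A|=s}\es(A).
\]
The \textit{reduction class} consists of the instances with $d=1$, uniform masses,
nonnegative integer points and $s=N/2$. An estimate $\widehat E$ is
\textit{multiplicative} if $\ES(s)/f\le\widehat E\le f\cdot\ES(s)$ for some finite
$f\ge1$, which may depend on the instance in any way.
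\end{definition}

For positive integers $u=(u_1,\dots,u_n)$, $n\ge1$, written in binary, let
\[
\Delta(u)=\min_{y\in\{\pm1\}^n}\Big|\sum_{i=1}^n y_iu_i\Big|.
\]
\textsc{Partition} asks whether $\Delta(u)=0$, that is, whether the $u_i$ split into two
groups of equal sum, with no condition on the sizes of the groups. It is
\textsf{NP}-complete~\citep{karp,gareyjohnson}.

\begin{lemma}\label{lem:identity}
The instance $I(u)$ with $N=2n$ uniform masses, points $(Nu_1,\dots,Nu_n,0,\dots,0)$ on
the line and budget $s=n$ has $\ES(s)=\Delta(u)$.
\end{lemma}

The lemma yields Proposition~2.1 of~\citep{shigu} in full.

\begin{proposition}[Computational Hardness]\label{prop:hard}
The question whether $\ES(s)=0$ is \textsf{NP}-complete, both on general instances and
on those with $d=1$, uniform masses, integer points and $s=N/2$. If
$\mathsf P\ne\mathsf{NP}$, then even on the reduction class no polynomial-time algorithm
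returns a multiplicative estimate of $\ES(s)$, or an estimate with additive error less
than $N^{-2}$ (App.~\ref{app:proofs}).
\end{proposition}

\paragraph{Additive error.} The proof excludes additive error less than $1/2$ as
written, and rescaling $u$ excludes error $2^{N^c}$ for every fixed $c$
(Remark~\ref{rem:scale}). Every $I(u)$ is a \textsc{Partition} input padded with $n$
zeros, so these claims also hold if the reduction class is narrowed to such inputs.

\paragraph{Limitations.} The earlier proof is already elementary, and we simplify it
without changing the source of the hardness. As there, the points are long integers, so
the argument gives \textsf{NP}-hardness in the weak sense. The larger additive error
comes from scaling, and it does not improve the bound relative to the size of the points.

\appendix

\section{Proofs}\label{app:proofs}
We prove the identity first and then deduce Proposition~\ref{prop:hard}.

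\subsection{Identity}
\begin{proof}[Proof of Lemma~\ref{lem:identity}]
For $|A|=n$, let $x_j=+1$ if $j\in A$ and $x_j=-1$ otherwise. Eviction moves the weight
of key $j$ from $1/N$ to $2/N$ or to $0$, a change of $x_j/N$, so
\[
m_A-\mu=\frac1N\sum_{j=1}^{N}x_jv_j=\sum_{i=1}^{n}x_iu_i .
\]
Every $y\in\{\pm1\}^n$ occurs as $(x_1,\dots,x_n)$, because $x=(y,-y)$ has exactly $n$
plus signs. Taking absolute values and minimizing gives $\ES(n)=\Delta(u)$.
\end{proof}

\begin{example}[Signs and kept sets]
For $u=(1,2,4)$ the points are $(6,12,24,0,0,0)$ and $\mu=7$. The signs $y=(+,+,-)$
extend to $x=(+,+,-,-,-,+)$, so $A=\{1,2,6\}$ and $m_A=6$. The error is
$1=|1+2-4|=\Delta(u)$.
\end{example}

\subsection{Hardness}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The instance $I(u)$ lies in the reduction class and is computable in polynomial time,
and its optimum is the integer $\Delta(u)$. Hence testing $\ES(s)=0$ is
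\textsf{NP}-hard. A multiplicative estimate is zero exactly when $\Delta(u)$ is, and an
estimate with additive error less than $1/2$, in particular less than $N^{-2}$, rounds
to $\Delta(u)$. Either estimate therefore decides \textsc{Partition}.

For membership in \textsf{NP} on general instances, the certificate is a set $A$ of size
$s$ with $\sum_{j\in A}p_jv_j=p(A)\,\mu$. This equation can be checked exactly in
polynomial time, since the product of all denominators in the input has polynomial
length and is a common denominator for the left side, $p(A)$ and $\mu$.
\end{proof}

\begin{remark}[Larger additive error]\label{rem:scale}
Fix an integer $c\ge1$ and let $K=2^{N^c+2}$, which has polynomially many bits. The
instance $I(Ku)$ has the same $N$ and has optimum $K\Delta(u)$. If $\widehat E$ is within
$2^{N^c}$ of this optimum, then $\widehat E/K$ is within $1/4$ of $\Delta(u)$, and
rounding again decides \textsc{Partition}.
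\end{remark}

\section{Related Work}\label{app:related}
The closest work is that of Shi and Gu~\citep{shigu}, from whom we take the statement,
the notation and the padding by zeros. Their reductions are analyzed for whether a
solution exists, so the size of the error on a no-instance needs its own argument.
Lemma~\ref{lem:identity} preserves the optimal value, so it covers yes-instances,
no-instances and the gap between them together. Their residual
$g_A=\sum_{j\in A}p_j(v_j-\mu)$ does not appear here, and neither do the three lemmas
that relate it to the error, evaluate it and bound it. Their padding lemma and
intermediate problem shrink to the observation that $(y,-y)$ is balanced.

Elsewhere in the eviction literature, Geh et al.~\citep[Theorem~1]{geh} show
\textsf{NP}-completeness for a formulation whose inputs are keys, queries and values,
and Zhang et al.~\citep[App.~C.1]{dropkv} show that exact minimization is
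\textsf{NP}-hard. Both use scalar values, uniform weights and half the keys, and both
start from \textsc{Partition} with the two groups required to have equal size. To obtain
Proposition~\ref{prop:hard} from ordinary \textsc{Partition} along their route, one adds
a reduction to that variant before their argument and a gap bound after it, which gives
the structure of the proof in~\citep{shigu}. Lemma~\ref{lem:identity} replaces all three
stages.

The tools themselves are classical. Discrepancy-based coresets color the points by
$\pm1$, keep one color class and double its weights, so that the error is a signed
sum~\citep{matousek,karnin}. That identity is normally used to construct good subsets,
and we use it to show that the best one is hard to find. Scaling an instance to rule out
additive approximation is a textbook argument~\citep[Ch.~6]{gareyjohnson}.

\end{document}
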